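\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Spectra of random graphs with community structure:\\ error bounds that do not depend on the degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectrum of a random network with community structure is predicted by a self-consistent equation from random matrix theory. Existing error bounds for this prediction either restrict the expected degrees or grow as a power of the largest one. We remove this dependence. For every random graph with independent edges, whatever its degrees and however many communities it has, the equation gives the resolvent in any fixed direction, at distance $\eta$ from the real axis, with relative error $O(1/\eta)$. The constant is absolute and the rate is optimal. We also show that with high probability no eigenvalue lies more than $O(\log n)$ above the predicted upper edge. For the model studied by Zhang, Nadakuditi, and Newman, these results prove the formula for the spectral band for all degree sequences, and they locate the outlying eigenvalues, through a corrected equation, to within $O(1)$.
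\end{abstract}

\maketitle

\section{Introduction}

Much of the large-scale organization of a network can be read from the eigenvalues and eigenvectors of its adjacency matrix, and random graph models show what a given kind of organization does to them. Two features are especially common in applications: a division into communities and a broad distribution of degrees. Zhang, Nadakuditi, and Newman~\cite{ZNN}, extending Refs.~\cite{NN12,NN13}, considered a model that has both. They argued that for large size and large average degree the spectrum consists of a band, whose shape follows from a self-consistent equation, and up to one outlying eigenvalue per community. Their derivation is heuristic and does not say how uneven the degrees may be.

One line of rigorous work assumes that no expected degree is much larger than the average. In that setting the limiting density is known~\cite{Zhu,CHHS}, local laws reach very fine scales~\cite{AEK17,DZ}, and outliers have been located~\cite{AC,CCH,BM}. Recent work on outliers allows very general variances but requires all their row sums to be equal~\cite{GHLZ}.

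A second line allows uneven degrees. The eigenvalues created by hubs are described in Refs.~\cite{CLV,BK}. If $d$ is the largest expected degree, the norm of the centered adjacency matrix is at most about $2\sqrt d$ when $d\gg\log n$~\cite{BBK,LHY}, although this can be twice the true band edge. The closest results to ours are those of Bandeira, Boedihardjo, and van Handel~\cite{BBH} and Brailovskaya and van Handel~\cite{BH}; see also~\cite{BCSH}. They compare a random matrix of arbitrary mean and covariance with the self-consistent prediction, with errors that grow as a power of~$d$. For a graph on $n$ vertices the error in the spectral edge includes a term $d^{1/3}(\log n)^{2/3}$. This exceeds the square root of the average degree~$c$, which is the scale of the bulk of the spectrum, once $d>c^{3/2}$.

In this paper we give bounds in which the degrees do not appear. Theorem~\ref{thm:res} shows that the predicted resolvent has relative error $O(1/\eta)$ at distance $\eta$ from the real axis, for arbitrary edge probabilities. Theorem~\ref{thm:edge} bounds the largest eigenvalue by the predicted edge plus $O(\log n)$. Theorem~\ref{thm:out} returns to the model of Ref.~\cite{ZNN} and locates, to within $O(1)$, every outlier that is a large multiple of $\log n$ away from the band. The outlier equation of Ref.~\cite{ZNN} has to be corrected for this to hold. The corrected form is known for bounded variance profiles~\cite{BM}, and what we add is its accuracy for all degree sequences.

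\section{The model}

We consider an undirected network on $n\ge2$ vertices. The elements $A_{ij}$, $i\le j$, of its adjacency matrix are independent, and each is a Bernoulli or Poisson variable with mean $P_{ij}\le1$. The matrix $P$ is otherwise arbitrary. The model of Ref.~\cite{ZNN}, due to Ball \textit{et al.}~\cite{BKN}, is the Poisson case with
\begin{equation}
P_{ij}=\frac{\bk_i\cdot\bk_j}{2m},\qquad 2m=\Bigl|\sum_i\bk_i\Bigr|,
\label{eq:model}
\end{equation}
where the vectors $\bk_i$ span $\mathbb R^q$ and $q$ is the number of communities. (It is assumed in Ref.~\cite{ZNN} that $P_{ij}\to0$.)

Let $X=A-P$ and $S_{ij}=\E X_{ij}^2$. We study the matrix $H+X$, where $H$ is any deterministic real symmetric matrix. The choice $H=P$ gives the adjacency matrix and $H=0$ the centered one.

For our first theorem $X$ may be any real symmetric matrix whose elements with $i\le j$ are independent, centered, and satisfy
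\begin{equation}
\E X_{ij}^8\le R^6S_{ij}
\label{eq:mom}
\end{equation}
for some $R$. Our networks satisfy this with $R=3$, since the eighth central moment of a Poisson variable of mean $p\le1$ is at most $715p$. By H\"older's inequality, Eq.~\eqref{eq:mom} implies $S_{ij}\le R^2$ and $\E|X_{ij}|^k\le R^{k-2}S_{ij}$ for $2\le k\le8$.

Throughout, $C$ denotes an absolute constant that may change from line to line. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. For an unordered pair $e=ij$, with $i=j$ allowed, $J_e$ is the matrix with ones in positions $ij$ and $ji$ and zeros elsewhere, and $\partial_e$ is the derivative in the direction~$J_e$.

\section{Calculation of the spectrum}

Let $\Im z=\eta>0$ and $G=(z-H-X)^{-1}$. For a matrix $Y$, let $\cS[Y]$ be the diagonal matrix with elements $\sum_jS_{ij}Y_{jj}$. The prediction for $G$ is the solution of
\begin{equation}
M=\bigl(z-H-\cS[M]\bigr)^{-1}.
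\label{eq:dyson}
\end{equation}
We use two known facts about this equation. It has exactly one solution with $\Im M$ negative definite~\cite{HRS}, and that solution has the form
\begin{equation}
M(z)=\int\frac{\mu(dx)}{z-x},
\label{eq:rep}
\end{equation}
where $\mu$ is a compactly supported measure with positive semidefinite matrix values and total mass equal to the identity~\cite{AEK19}. We write $z_+$ for the largest point of its support. By Eq.~\eqref{eq:dyson}, $M^T=M$.

We first compare $M$ with the resolvent of a Gaussian matrix, and then compare the Gaussian matrix with the network. After that we treat the band edge and the outliers. In Secs.~\ref{sec:gauss} and~\ref{sec:net} we fix a real vector $v$, rescale so that $R=1$, and assume that $\eta$ exceeds a large absolute constant.

\subsection{Spectrum of the Gaussian matrix}
\label{sec:gauss}

Let $W$ be a symmetric matrix with independent centered Gaussian elements of variances $S_{ij}$, independent of $X$. Let $M(H,s)$ solve Eq.~\eqref{eq:dyson} with $S$ replaced by $sS$, and put
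\begin{equation}
\Phi(s)=\E\,v^TM\bigl(H+\sqrt{1-s}\,W,\,s\bigr)v,\qquad 0\le s\le1.
\end{equation}
Then $\Phi(1)$ is the prediction and $\Phi(0)$ is the Gaussian average. This is a finite-dimensional form of the interpolation between Gaussian and free matrices used in Refs.~\cite{CGP,BBH}. The new step is a weighted estimate of $\Phi'$ in which the degrees cancel.

For $M=M(H,s)$, with $H$ arbitrary, define
\begin{equation}
b_i=-\Im M_{ii},\qquad \gamma=\eta\one+sSb,\qquad \Gamma=\diag\gamma,\qquad K_{ij}=|M_{ij}|^2.
\end{equation}
Since $M^{-1}$ is a real symmetric matrix plus $i\Gamma$,
\begin{equation}
-\Im M=M^*\Gamma M,\qquad K\gamma=b,\qquad \|\Gamma^{1/2}M\Gamma^{1/2}\|\le1.
\label{eq:ward}
\end{equation}
Thus $sKSb=b-\eta K\one<b$ elementwise, so the nonnegative matrix $sKS$ has spectral radius less than one, as in Ref.~\cite{AEKq}. The same identities give
\begin{equation}
(1-sKS)^{-1}K\one=b/\eta,\qquad \one^T(1-sKS)^{-1}=\gamma^T/\eta.
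\label{eq:sums}
\end{equation}

Consider the linearized equation $N=M(Y+s\cS[N])M$. Its diagonal is a linear system with matrix $1-s(M\circ M)S$, where $\circ$ is the elementwise product. The Neumann series of this system is dominated by that of $sKS$, so there is a unique solution $N=\cL[Y]$. Since $|(MYM)_{ll}|\le\|Y\|(K\one)_l$, Eq.~\eqref{eq:sums} gives $|N_{ll}|\le\|Y\|b_l/\eta$, and therefore
\begin{equation}
|v^T\cL[Y]v|\le\frac{\|Y\|}{\eta}\sum_i\gamma_i|(Mv)_i|^2
=\frac{\|Y\|}{\eta}\,|\Im v^TMv|.
\label{eq:lin}
\end{equation}

By the implicit function theorem and uniqueness, $M$ is smooth in $H$ and $s$. With $D_e=s\cS[\partial_eM]$, differentiation of Eq.~\eqref{eq:dyson} gives
\begin{equation}
\partial_eM=\cL[J_e],\qquad
\tfrac12\partial_e^2M=\cL\bigl[(J_e+D_e)M(J_e+D_e)\bigr],\qquad
\partial_sM=\cL\bigl[\cS[M]\bigr].
\end{equation}
For fixed $n$ these derivatives are bounded uniformly in $H$ and $s$, by Eq.~\eqref{eq:lin}. Now $\sum_eS_eJ_eMJ_e=\cS[M]+Y_0$, where $Y_0$ is the off-diagonal part of $S\circ M$. Gaussian integration by parts therefore yields
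\begin{equation}
\Phi'(s)=\E\,v^T\Bigl[\partial_sM-\tfrac12\sum_eS_e\partial_e^2M\Bigr]v
=-\E\,v^T\cL\bigl[Y_0+Y_1+Y_1^T+Y_2\bigr]v,
\label{eq:drift}
\end{equation}
where $Y_1=\sum_eS_eJ_eMD_e$ and $Y_2=\sum_eS_eD_eMD_e$.

To bound these matrices we need the size of $D_e$. Solving the linear system gives $(D_e)_{kk}=\tr L^kJ_e$, where
\begin{equation}
L^k=M\diag(Q_{k1},\ldots,Q_{kn})M,\qquad Q=sS\bigl[1-s(M\circ M)S\bigr]^{-1}.
\end{equation}
The elements of $Q$ are bounded in modulus by those of $sS(1-sKS)^{-1}$. Since $S_{ij}\le1$, Eq.~\eqref{eq:sums} gives $|Q_{kl}|\le s\gamma_l/\eta$ and $\sum_l|Q_{kl}|(K\one)_l\le\gamma_k/\eta$. Using the norm bound in Eq.~\eqref{eq:ward} on the left factor of $L^k$, we obtain
\begin{equation}
\sum_{ij}\gamma_i|L^k_{ij}|^2\le\sum_l\frac{|Q_{kl}|^2}{\gamma_l}(K\one)_l\le\frac{s\gamma_k}{\eta^2}.
\label{eq:Lk}
\end{equation}

Let $x,y$ be complex unit vectors. We apply the Cauchy--Schwarz inequality, together with $(Sb)_i\le\gamma_i/s$ and $K\gamma=b$. For $Y_0$ this gives
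\begin{equation}
|x^TY_0y|^2\le\sum_{ij}|x_i|^2\frac{S_{ij}b_j}{\gamma_i}\,
\sum_{ij}|y_j|^2\frac{K_{ij}\gamma_i}{b_j}\le\frac1s.
\end{equation}
The elements of $Y_1$ satisfy $|(Y_1)_{ik}|\le2\sum_jS_{ij}|M_{jk}||L^k_{ij}|$, so
\begin{equation}
|x^TY_1y|^2\le4\sum_{ijk}|x_i|^2\frac{S_{ij}K_{jk}\gamma_k}{\gamma_i}\,
\sum_{ijk}|y_k|^2\frac{\gamma_i|L^k_{ij}|^2}{\gamma_k}\le\frac4{\eta^2}.
\end{equation}
Finally, since $\gamma_i\ge\eta$,
\begin{equation}
|x^TY_2y|\le\sum_e\|\Gamma^{-1/2}D_ex\|\,\|\Gamma^{-1/2}D_ey\|
\le\max_k\frac2{\gamma_k}\sum_{ij}|L^k_{ij}|^2\le\frac2{\eta^3}.
\end{equation}

The quantity $\Im v^TMv$ has a fixed sign, so Eqs.~\eqref{eq:lin} and~\eqref{eq:drift} give $|\Phi'|\le(s^{-1/2}+6)|\Im\Phi|/\eta$. The singularity at $s=0$ is integrable, and Gronwall's inequality gives
\begin{equation}
\bigl|\E\,v^T(z-H-W)^{-1}v-v^TMv\bigr|\le(e^{8/\eta}-1)\,|\Im v^TMv|,
\label{eq:gauss}
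\end{equation}
where $M$ is once more the solution of Eq.~\eqref{eq:dyson}.

\subsection{Spectrum of the adjacency matrix}
\label{sec:net}

We now replace $W$ by $X$. Write $u=Gv$, $F=v^TGv$, and $\chi_e=\sum_{k\in e}|\partial_eu_k|^2$. Then
\begin{equation}
\eta\|u\|^2=-\Im F,\qquad \partial_eF=u^TJ_eu,\qquad
|\partial_e^3F|=6\,|(\partial_eu)^TJ_e\,\partial_eu|\le6\chi_e.
\label{eq:der}
\end{equation}
The cost of the replacement is governed by the third derivatives. We will control it with the reverse Poincar\'e inequality
\begin{equation}
\sum_eS_e\,\E\chi_e\le C\,\E\|u\|^2.
\label{eq:rev}
\end{equation}

\emph{Changing one element.} Add $xJ_e$ to the matrix, with $x$ real, and mark the new quantities by the argument $x$. The vector $u$ is multiplied by $(1-xGJ_e)^{-1}=1+xG(x)J_e$, and $\partial_eu=GJ_eu$ by the square of this matrix. The coordinates in $e$ are transformed among themselves, by a matrix that has, like its inverse, norm at most $1+|x|/\eta$. Hence
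\begin{equation}
\chi_e(x)\le(1+|x|/\eta)^4\chi_e.
\label{eq:chi}
\end{equation}
For $e=ij$ with $i\ne j$, inverting the $2\times2$ matrix gives
\begin{equation}
G_{jj}(x)=\frac{G_{jj}}{\delta(x)},\qquad
u_j(x)=\frac{u_j+x(G_{jj}u_i-G_{ij}u_j)}{\delta(x)},\qquad
|\delta(x)|^{\pm1}\le(1+|x|/\eta)^2,
\label{eq:two}
\end{equation}
where $\delta(x)=(1-xG_{ij})^2-x^2G_{ii}G_{jj}$.

\emph{Proof of Eq.~\eqref{eq:rev}.} Fix $j$ and condition on all elements outside row and column $j$. Let $\tilde G$ be the resolvent with that row and column deleted, and let $w=\tilde G\,(v_i)_{i\ne j}$. Write the off-diagonal part of column $j$ as $h=h_0+x$, where $x_i=X_{ij}$. The Schur complement formula gives $G_{jj}=1/\zeta$ and $u_j=\ell/\zeta$, with
\begin{equation}
\zeta=z-H_{jj}-X_{jj}-h^T\tilde Gh,\qquad \ell=v_j+h^Tw.
\end{equation}
It follows that $\partial_{ij}u_j=w_i/\zeta+2G_{ij}u_j$ for $i\ne j$, while $\partial_{jj}u_j=G_{jj}u_j$. Since $\sum_i|G_{ij}|^2\le\eta^{-2}$ and $\sum_{i\ne j}S_{ij}|w_i|^2\le\E|\ell|^2$,
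\begin{equation}
\sum_iS_{ij}\,\E|\partial_{ij}u_j|^2\le2\,\E|\ell|^2\,\E|\zeta|^{-2}+8\,\E|u_j|^2.
\label{eq:row}
\end{equation}

We next show that $\zeta$ is close to its mean $\zeta_0$. Taking imaginary parts,
\begin{equation}
\Theta:=1+\|\tilde Gh_0\|^2+\sum_{i,k\ne j}S_{ij}|\tilde G_{ki}|^2=\frac{\Im\zeta_0}{\eta}\le\frac{|\zeta_0|}{\eta}.
\end{equation}
If $\tilde G^{\rm o}$ is the off-diagonal part of $\tilde G$, then
\begin{equation}
\zeta_0-\zeta=X_{jj}+2x^T\tilde Gh_0+\sum_{i\ne j}(x_i^2-S_{ij})\tilde G_{ii}+x^T\tilde G^{\rm o}x.
\end{equation}
Independent centered vectors satisfy $\E\|\sum\xi_i\|^4\le3(\sum\E\|\xi_i\|^2)^2+\sum\E\|\xi_i\|^4$. With Eq.~\eqref{eq:mom} and $\|\tilde G\|\le1$, this bounds the fourth moments of the first three terms by $C\Theta^2$. For the last term, the decoupling inequality~\cite[Theorem 6.1.1]{Ver} gives $\E|x^T\tilde G^{\rm o}x|^4\le C\,\E|x'^T\tilde G^{\rm o}x|^4$, where $x'$ is an independent copy of $x$. Averaging over $x'$ and then over $x$ bounds this by $C\,\E\|\tilde G^{\rm o}x\|^4\le C\Theta^2$. By Markov's inequality, and because $|\zeta|,|\zeta_0|\ge\eta$,
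\begin{equation}
\Pr\bigl(|\zeta-\zeta_0|>\tfrac12|\zeta_0|\bigr)\le\frac{C}{\eta^2|\zeta_0|^2}\le\frac C{\eta^4},
\qquad \E|\zeta|^{-2}\le\frac C{|\zeta_0|^2}.
\label{eq:zeta}
\end{equation}

In a sparse network the variance of $\ell$ may come from rare events, so we must check that it does not come from the event $\Omega=\{|\zeta|>6|\zeta_0|\}$. Let $\zeta'$ be $\zeta$ with the single element $x_i$ replaced by $x_i'$. By Eq.~\eqref{eq:two}, on $\Omega$ either $|x_i-x_i'|>\eta$ or $|\zeta'|>\frac32|\zeta_0|$. The second event is independent of $x_i$, so
\begin{equation}
\E\,x_i^21_\Omega\le\eta^{-2}\,\E\,x_i^2(x_i-x_i')^2+C\eta^{-4}S_{ij}\le C\eta^{-2}S_{ij}.
\end{equation}
The difference $|\ell|^2-\sum_i|w_i|^2x_i^2$ is a multilinear polynomial in $x$, whose root mean square is at most $3\E|\ell|^2$ by orthogonality of its monomials. Applying the Cauchy--Schwarz inequality to this difference, we find $\E|\ell|^21_\Omega\le C\eta^{-2}\E|\ell|^2\le\frac12\E|\ell|^2$. Hence
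\begin{equation}
\E|u_j|^2\ge\frac{\E|\ell|^2}{72|\zeta_0|^2}.
\end{equation}
Together with Eq.~\eqref{eq:zeta}, this bounds the right side of Eq.~\eqref{eq:row} by $C\E|u_j|^2$. Removing the conditioning and summing over $j$ proves Eq.~\eqref{eq:rev}.

\emph{The mean.} As in Ref.~\cite{LP}, we evaluate $F$ along $H+\sqrt t\,X+\sqrt{1-t}\,W$. These matrices satisfy Eq.~\eqref{eq:mom} with an absolute constant in place of $R$. Since Eq.~\eqref{eq:rev} is invariant under rescaling, it holds for all of them. Integration by parts in $W$ gives
\begin{equation}
\frac{d}{dt}\E F=\frac12\sum_e\E\bigl[t^{-1/2}X_e\,\partial_eF-S_e\,\partial_e^2F\bigr].
\end{equation}
Expand the term $e$ about $X_e=0$, where $\chi_e$ has a value $\chi_e^0$ independent of $X_e$. The terms with first and second derivatives average to zero. By Eqs.~\eqref{eq:der} and~\eqref{eq:chi} the remainder is at most
\begin{equation}
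C\,\E\bigl[(|X_e|^3+S_e|X_e|)(1+|X_e|)^4\bigr]\,\E\chi_e^0\le CS_e\,\E\chi_e^0.
\end{equation}
Since $|X_e|\le2$ with probability at least $\frac34$, Eq.~\eqref{eq:chi} also gives $\E\chi_e^0\le C\E\chi_e$. Thus $|d\,\E F/dt|\le C\E\|u\|^2=C|\Im\E F|/\eta$. Gronwall's inequality and Eq.~\eqref{eq:gauss} give, at $t=1$,
\begin{equation}
|\E F-v^TMv|\le C\eta^{-1}|\Im v^TMv|.
\label{eq:mean}
\end{equation}

\emph{The variance.} Fix all elements but $X_e$, and regard $F$ as a function $f(x)$ of $x=X_e$. We claim that
\begin{equation}
\E|f(X_e)-f(0)|^2\le C\,\E|f'(X_e)|^2.
\label{eq:poin}
\end{equation}
In proving this, $u$ and $G$ denote values at $x=0$. We have $f(x)-f(0)=x\,u(x)^TJ_eu$. For $e=jj$ the claim follows at once from $u_j(x)=u_j/(1-xG_{jj})$.

For $e=ij$ with $i\ne j$, label the vertices so that $|u_i|\ge|u_j|$, and put $\beta=G_{jj}u_i-G_{ij}u_j$. By Eq.~\eqref{eq:two},
\begin{equation}
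\delta(x)u_j(x)=u_j+\beta x,\qquad |\delta(x)u_i(x)-u_i|\le2|xu_i|/\eta.
\end{equation}
Hence $|f(x)-f(0)|\le C|x|(1+|x|)^3|u_i|(|u_j|+|\beta|)$. The left side of Eq.~\eqref{eq:poin} is therefore at most $C|u_i|^2\Xi$, where
\begin{equation}
\Xi=|u_j|^2+S_e|\beta|^2=\E|u_j+\beta X_e|^2.
\end{equation}
On the other hand, for $|x|\le4$ and $\eta\ge16$ we have $|f'(x)|=2|u_i(x)u_j(x)|\ge\frac14|u_i||u_j+\beta x|$. The event $|X_e|>4$ contributes at most $\Xi/8$ to $\Xi$, because $\E X_e^4\le S_e\le1$. This proves the claim.

The Efron--Stein inequality bounds the variance by the sum of the expected conditional variances in the single variables. Summing Eq.~\eqref{eq:poin}, we get
\begin{equation}
\Var F\le C\,\E\sum_e|\partial_eF|^2\le C\,\E\|Gv\|^4\le\frac C{\eta^2}\bigl[\Var F+(\Im\E F)^2\bigr].
\end{equation}
The variance on the right can be absorbed on the left. Combining this with Eq.~\eqref{eq:mean} and restoring $R$, we have proved our first result.

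\begin{theorem}
\label{thm:res}
There are absolute constants $C_0$ and $C$ such that, for every $n$, every real symmetric $H$, every $X$ satisfying Eq.~\eqref{eq:mom}, every real vector $v$, and every $z$ with $\eta=\Im z\ge C_0R$,
\begin{equation}
\Bigl(\E\bigl|v^T[G(z)-M(z)]v\bigr|^2\Bigr)^{1/2}\le\frac{CR}{\eta}\,\bigl|\Im v^TM(z)v\bigr|.
\label{eq:main}
\end{equation}
In particular $\|\E G(z)-M(z)\|\le CR/\eta^2$ for all $\eta>0$.
\end{theorem}

The last statement follows by polarization and from $\|G\|,\|M\|\le1/\eta$.

\subsection{Examples}

Sum Eq.~\eqref{eq:main} over the coordinate vectors. It follows that, for any of our networks, the spectral density broadened by a Lorentzian of half-width $\eta\ge3C_0$ equals the prediction times $1+O(1/\eta)$, in root mean square. This holds at every point of the real line, including the far tails.

For the model of Eq.~\eqref{eq:model} we have $S=P$. With $H=0$ the solution of Eq.~\eqref{eq:dyson} is diagonal, with elements
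\begin{equation}
g_i(z)=\frac1{z-\bk_i\cdot\bh(z)},\qquad \bh(z)=\frac1{2m}\sum_j\bk_j\,g_j(z).
\label{eq:band}
\end{equation}
These are the band equations of Ref.~\cite{ZNN}. The resolvents of $A$ and $X$ differ by a matrix of rank at most $q$ and norm at most $2/\eta$. Thus $n^{-1}\tr(z-A)^{-1}$ differs from $\bar g=n^{-1}\sum_ig_i$ by at most $C|\Im\bar g|/\eta+2q/(n\eta)$ in root mean square. On the scale $\eta\sim\sqrt c$ the relative error is $O(c^{-1/2})$, apart from the rank term, whatever the degree sequence.

No deterministic formula can improve the rate in Theorem~\ref{thm:res}, even at a vertex of large degree. Join vertex~1 to each other vertex with probability $d/(n-1)$, and allow no other edges. Then $[(z-A)^{-1}]_{11}=z/(z^2-D)$, where $D$ is the degree of vertex~1. Put $z=\sqrt d+i\eta$ and let $d\to\infty$ with $d/n\to0$. This element is bounded by $1/\eta$ and converges in distribution to $1/(2i\eta-\xi)$, with $\xi$ standard normal. The standard deviation of the limit is asymptotic to $1/(4\eta^2)$ for large $\eta$.

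\subsection{Edge of the spectrum}

A broadened density cannot exclude a few stray eigenvalues, so the edge needs a separate argument. Let $\xi_1,\ldots,\xi_\nu$ be independent centered variables with $|\xi_\alpha|\le1$ and variances $s_\alpha$. Attach each to a pair of vertices, with matrix $J_\alpha$, and suppose that the variances attached to $ij$ add up to at most $S_{ij}\le1$. We will show that
\begin{equation}
\E\tr\exp\Bigl(H+\sum_\alpha\xi_\alpha J_\alpha\Bigr)\le n\,(e\nu)^Ce^{z_+}.
\label{eq:exp}
\end{equation}

For $I\subseteq\{1,\ldots,\nu\}$, let $S^I=\sum_{\alpha\in I}s_\alpha J_\alpha$, and define $\cS_I$ from $S^I$ as $\cS$ is defined from $S$. Put
\begin{equation}
\Psi(H,I)=\min_{Z>0}\,\tr\exp\bigl(H+Z+4Z^{-1}+\cS_I[Z^{-1}]\bigr),
\label{eq:psi}
\end{equation}
where $Z$ runs over real positive definite matrices. The minimum is attained because the trace diverges when an eigenvalue of $Z$ tends to zero or infinity.

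This potential is a smoothed form of Lehner's variational formula for $z_+$~\cite{Leh}. The use of the trace exponential follows Ref.~\cite{AW}, and $4Z^{-1}$ is a barrier in the spirit of Ref.~\cite{BSS}. Potentials that mix fixed and free summands also appear in work on derandomization~\cite{WLZ}. We will reveal the variables in random order, and the main step is the inequality
\begin{equation}
\sum_{\alpha\in I}\E\,\Psi\bigl(H+\xi_\alpha J_\alpha,\,I\setminus\{\alpha\}\bigr)\le(|I|+C)\,\Psi(H,I).
\label{eq:step}
\end{equation}

\emph{The minimizer.} Let $Z$ attain the minimum and write $N=Z^{-1}$. Let $Y$ be the corresponding exponent and $\rho=e^Y/\tr e^Y$. Stationarity in $Z$ reads
\begin{equation}
\rho=4N\rho N+N\cS_I[\rho]N.
\label{eq:stat}
\end{equation}
Both terms on the right are positive semidefinite. Testing against the top eigenvector of $N$ gives $\|N\|\le\frac12$.

Let $a_j$ be the length of column $j$ of $N$. For $\alpha$ attached to $ij$, put $\omega_\alpha=s_\alpha(\rho_{ii}a_j^2+\rho_{jj}a_i^2)$. The trace of Eq.~\eqref{eq:stat} gives
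\begin{equation}
\sum_{\alpha\in I}\omega_\alpha\le2\tr N\cS_I[\rho]N\le2.
\label{eq:omega}
\end{equation}

\emph{Revealing one variable.} Fix $\alpha\in I$ and drop the subscript from $\xi$, $s$, and $J$. On the left side of Eq.~\eqref{eq:step} we use the trial matrix $Z-\xi J\ge Z/2$. Its inverse $N'$ satisfies $N'\le2N\le1$, and
\begin{equation}
\Delta:=N'-N=\xi N'JN=N(\xi J+\xi^2JN'J)N.
\label{eq:Delta}
\end{equation}
Hence $|\Delta_{kl}|\le2a_ka_l$, column $k$ of $N'$ has length at most $2a_k$, and $\Delta$ has norm at most $\frac12$ and trace norm at most~$1$.

The exponent changes by
\begin{equation}
V=4\Delta+\cS_I[\Delta]-\cS_{\{\alpha\}}[N'],\qquad \|V\|\le4.
\end{equation}
By the Golden--Thompson inequality $\tr e^{Y+V}\le\tr e^Ye^V$, the new potential is at most
\begin{equation}
\Psi(H,I)\,\bigl(1+\tr\rho V+C\tr\rho V^2\bigr).
\end{equation}
It remains to show that the expectations of the last two terms, summed over $\alpha$, are at most $C$.

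\emph{The linear term.} Equations~\eqref{eq:stat} and~\eqref{eq:Delta} give
\begin{equation}
\tr\rho V=\xi\tr\rho J+\xi^2\tr\rho JN'J-\tr\rho\,\cS_{\{\alpha\}}[N'].
\end{equation}
For $i\ne j$, using $\E\xi=0$, $\E\xi^2=s$, and $\rho_{ij}^2\le\rho_{ii}\rho_{jj}$, we get
\begin{align}
\E\tr\rho V&=\E\bigl[(\xi^2-s)(\rho_{ii}\Delta_{jj}+\rho_{jj}\Delta_{ii})\bigr]
+2\rho_{ij}\,\E\bigl[\xi^2(N_{ij}+\Delta_{ij})\bigr]\nonumber\\
&\le C\omega_\alpha+s\,\rho_{jj}N_{ij}^2/a_j^2.
\end{align}
For $i=j$ the expectation is $\rho_{ii}\E[(\xi^2-s)\Delta_{ii}]\le C\omega_\alpha$. The sum over $\alpha$ is bounded, by Eq.~\eqref{eq:omega} and because $S^I_{ij}\le1$ and $\sum_iN_{ij}^2=a_j^2$.

\emph{The quadratic term.} The square of a sum of three symmetric matrices is at most three times the sum of their squares, so we can treat the three parts of $V$ separately. We use the inequality
\begin{equation}
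0\le\tr BJB'J\le2(B_{ii}B'_{jj}+B_{jj}B'_{ii}),
\label{eq:psd}
\end{equation}
valid for positive semidefinite $B$ and $B'$. Since $4N\rho N\le\rho$, the first part obeys
\begin{equation}
\E\tr\rho\Delta^2=\E\,\xi^2\tr N\rho N\,JN'^2J\le C\omega_\alpha.
\end{equation}
The third part contributes at most $4\omega_\alpha$, because $N'_{kk}\le2a_k$ and $s\le1$.

For the second part, let $B^k=N\diag(S^I_{k1},\ldots,S^I_{kn})N$. Then $0\le B^k\le1$ and $\sum_k\rho_{kk}B^k=N\cS_I[\rho]N\le\rho$. The $k$th diagonal element of $\cS_I[\Delta]$ is $\tr B^k(\xi J+\xi^2JN'J)$. By Eq.~\eqref{eq:psd} its square is at most $C\xi^2[(B^k_{ij})^2+B^k_{ii}a_j^2+B^k_{jj}a_i^2]$. Therefore
\begin{equation}
\sum_{\alpha\in I}\E\tr\rho\,\cS_I[\Delta]^2\le C\sum_k\rho_{kk}\tr(B^k)^2+C\sum_{\alpha\in I}\omega_\alpha\le C,
\end{equation}
where we used $\tr(B^k)^2\le\tr B^k$. This proves Eq.~\eqref{eq:step}.

\emph{The upper bound.} We have $\tr e^H\le\Psi(H,\emptyset)$, and Eq.~\eqref{eq:step} holds for every $H$. Induction on $|I|$, averaging over the variable that is revealed first, gives
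\begin{equation}
\E\tr\exp\Bigl(H+\sum_{\alpha\in I}\xi_\alpha J_\alpha\Bigr)\le\Psi(H,I)\prod_{k=1}^{|I|}\Bigl(1+\frac Ck\Bigr).
\end{equation}
For real $z>z_+$, the matrix $M(z)$ is positive definite and solves Eq.~\eqref{eq:dyson}. Take $Z=M(z)^{-1}+2$ in Eq.~\eqref{eq:psi}. Then $Z^{-1}\le M(z)$ and $4Z^{-1}\le2$, so the exponent is at most $z+4$. Letting $z$ decrease to $z_+$ proves Eq.~\eqref{eq:exp}.

Bernoulli elements are already of the required form. A Poisson element can be coupled to a sum of $n^3$ independent Bernoulli variables with the same total mean, so that the two differ with probability at most $n^{-3}$. The sum has no larger variance. Hence, outside an event of probability $1/n$, we can use Eq.~\eqref{eq:exp} with $\nu\le n^5$. Markov's inequality then gives $\lambda_1(H+X)\le z_++C\log n$ with probability at least $1-2/n$. The same argument applies to $H-X$.

\emph{The lower bound.} We now take $H=0$, so that $M=\diag g$, and show that the edge is reached. Operations on vectors are elementwise in this paragraph and the next. First, if a positive vector $y$ satisfies $1/y+Sy\le t$ for a number $t$, then $z_+\le t$. Indeed, the iterates of $g\mapsto1/(t-Sg)$ started at zero stay below $y$. As power series in $1/t$ they have nonnegative coefficients, which increase to the moments of the measures $\mu_{ii}$. The moment series therefore converge at $t$, and the measures are supported in $[-t,t]$.

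Fix $\eta\ge3C_0$, put $z_0=z_++\eta$, and let $g_i^{(k)}=\int(z_0-x)^{-k}\mu_{ii}(dx)$. Differentiating $1/g+Sg=z$ twice at $z_0$ gives
\begin{equation}
g^{(2)}/g^2-Sg^{(2)}=1,\qquad g^{(3)}/g^2-Sg^{(3)}=(g^{(2)})^2/g^3.
\end{equation}
Suppose that $8\eta g^{(3)}\le g^{(2)}$. Then $p=2\eta g^{(2)}+16\eta^2g^{(3)}\le4\eta g^{(2)}$. From $1/(g+p)\le1/g-p/g^2+p^2/g^3$ we get $1/y+Sy\le z_0-2\eta<z_+$ for $y=g+p$, a contradiction. So some vertex $i$ has $g_i^{(3)}>g_i^{(2)}/(8\eta)$, and hence $g_i^{(4)}\ge g_i^{(2)}/(64\eta^2)$ by the Cauchy--Schwarz inequality.

For this vertex let $\phi(y)=-\Im g_i(z_0+iy)/y$. Since $z_0-x\ge\eta$ on the support,
\begin{equation}
\phi(\eta)-\phi(2\eta)\ge\tfrac3{10}\eta^2g_i^{(4)}\ge\tfrac3{640}\,\phi(\eta).
\end{equation}
Define $\hat\phi$ in the same way from $G_{ii}$. If $\lambda_1(X)\le z_0-40\eta$, the spectral decomposition gives $\hat\phi(\eta)-\hat\phi(2\eta)\le\frac3{1600}\hat\phi(\eta)$. In that case $\hat\phi/\phi$ differs from one by more than $10^{-3}$ at $\eta$ or at $2\eta$. By Theorem~\ref{thm:res} this has probability at most $C/\eta^2$. We have proved the following.

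\begin{theorem}
\label{thm:edge}
For every network of Sec.~II and every real symmetric $H$,
\begin{equation}
\Pr\bigl(\lambda_1(H+X)>z_++C\log n\bigr)\le2/n.
\end{equation}
For $H=0$ we also have $\Pr(\lambda_1(X)<z_+-L)\le C/L^2$ for every $L>0$. Both statements hold with $-X$ in place of $X$.
\end{theorem}

The logarithm is optimal up to a factor $\log\log n$. For Poisson elements with $P$ equal to the identity and $H=0$, we have $z_+=2$, while $\lambda_1(X)$ is asymptotic to $\log n/\log\log n$.

\subsection{Outlying eigenvalues}

We return to the model of Eq.~\eqref{eq:model}. From now on $G$, $M$, and $z_+$ refer to $H=0$, so that $z_+$ is the edge of the band. Write $P=UU^T$, where $U$ has rows $\bk_i/\sqrt{2m}$, and define the $q\times q$ matrices
\begin{equation}
\hat T(z)=U^TG(z)U,\qquad
T(z)=U^TM(z)U=\frac1{2m}\sum_i\frac{\bk_i\bk_i^T}{z-\bk_i\cdot\bh(z)}.
\label{eq:T}
\end{equation}
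For real $\lambda>\lambda_1(X)$, the number of eigenvalues of $A$ above $\lambda$ equals the number of eigenvalues of $\hat T(\lambda)$ above one. This follows by multiplying $A-\lambda$ on both sides by $G(\lambda)^{1/2}$.

By Eq.~\eqref{eq:rep}, the eigenvalues $t_1(z)\ge\cdots\ge t_q(z)$ of $T(z)$ decrease strictly and continuously to zero on $(z_+,\infty)$. Let $z_r$ be the solution in this interval of
\begin{equation}
t_r(z_r)=1,
\label{eq:out}
\end{equation}
and put $z_r=z_+$ if there is none.

Let $\eta_0=3C_0$, fix $L>0$, and set $z_*=z_++C_1\log n+L$. For a large absolute constant $C_1$, Theorem~\ref{thm:edge} shows that the event $\mathcal O=\{\|X\|\le z_*-\eta_0\}$ has probability at least $1-4/n$. Take $\lambda\ge z_*$. For $a\ge\eta_0$ we have
\begin{equation}
\Bigl|\frac1a-\frac1{a+i\eta_0}\Bigr|\le\sqrt2\,\Bigl|\Im\frac1{a+i\eta_0}\Bigr|\le\frac{\sqrt2\,\eta_0}{a^2}.
\end{equation}
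We integrate this against the spectral measures of $G$ and $M$ and use Theorem~\ref{thm:res} at $\lambda+i\eta_0$. The result is
\begin{equation}
\E\,1_{\mathcal O}\bigl|v^T[G(\lambda)-M(\lambda)]v\bigr|^2\le C\,|v^TM'(\lambda)v|^2.
\end{equation}

Put $\Lambda=-T'(\lambda)>0$. By polarization, each element of $1_{\mathcal O}\Lambda^{-1/2}(\hat T-T)\Lambda^{-1/2}$ has mean square at most $C$. Thus on $\mathcal O$, apart from an event of probability $Cq^2/L^2$,
\begin{equation}
-\tfrac13L\Lambda\le\hat T(\lambda)-T(\lambda)\le\tfrac13L\Lambda.
\end{equation}
For $a>L$ we have $1/(a-L)\ge1/a+L/a^2$ and $1/(a+L)\le1/a-L/(2a^2)$. Integrating these against $\mu$ gives
\begin{equation}
T(\lambda+L)<\hat T(\lambda)<T(\lambda-L).
\end{equation}

At $\lambda=\max(z_r,z_*)+L$, the second inequality shows that $\lambda_r(A)\le\lambda$. If $z_r-L>z_*$, the first inequality at $\lambda=z_r-L$ shows that $\lambda_r(A)>z_r-L$. Finally, $\lambda_{q+1}(A)\le\lambda_1(X)$ and $\lambda_n(A)\ge\lambda_n(X)$, because $P$ is positive semidefinite of rank $q$. This proves our last theorem.

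\begin{theorem}
\label{thm:out}
In the model of Eq.~\eqref{eq:model}, let the vectors $\bk_i$ be arbitrary subject to $0\le P_{ij}\le1$. Let $L>0$ and $z_*=z_++C_1\log n+L$. With probability at least $1-4/n$, all eigenvalues of $A$ other than the $q$ largest lie in $[-z_*,z_*]$. For each $r\le q$, with probability at least $1-4/n-Cq^2/L^2$,
\begin{equation}
\bigl|\max(\lambda_r(A),z_*)-\max(z_r,z_*)\bigr|\le L.
\end{equation}
\end{theorem}

\subsection{Detectability of communities}

By Theorem~\ref{thm:out}, for fixed $q$ the $r$th eigenvalue separates from the band when $t_r$ exceeds one just above the edge, with an uncertainty of order $\log n$ in position. The criterion of Ref.~\cite{ZNN} is based instead on the equation $\alpha_r\bar g(z)=1$, where $\alpha_r$ is the $r$th eigenvalue of $P$. That equation treats the eigenvectors of $X$ as isotropic, which they need not be when the degrees differ.

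As an example, take two equal groups with $\bk_i=w_i(c,\pm\theta)$ and $0<\theta\le c$. Give both groups the same list of positive weights $w_i$, with mean one and not all equal, and let angle brackets denote averages over vertices. By symmetry $h_2=0$, so $g_i=1/(z-cw_i\langle wg\rangle)$. The matrix $T$ is diagonal, and Eq.~\eqref{eq:out} for $r=2$ becomes
\begin{equation}
\alpha_2\,\frac{\langle w^2g(z)\rangle}{\langle w^2\rangle}=1,\qquad \alpha_2=\frac{\theta^2\langle w^2\rangle}{c}.
\label{eq:ex}
\end{equation}
Above the band, $g_i$ is positive and strictly increasing in $w_i$. The left side of Eq.~\eqref{eq:ex} is therefore strictly larger than $\alpha_2\bar g(z)$.

Now fix the distribution of the weights and the ratio $\alpha_2/\sqrt c$. In the variable $z/\sqrt c$ neither equation depends on $c$. So whenever the equation of Ref.~\cite{ZNN} has a root above the band, that root is smaller than $z_2$ by a fixed positive multiple of $\sqrt c$. For $(\log n)^2\ll c\ll n$, Theorem~\ref{thm:out} places $\lambda_2(A)$ within $O(1)$ of $z_2$ in probability. The numerical example of Ref.~\cite{ZNN} does not show this discrepancy, because there the second eigenvector of $P$ has elements of constant modulus and the two equations for $z_2$ coincide.

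\section{Conclusions}

We have shown that the self-consistent equation describes the spectrum of every random graph with independent edges at all scales large compared with the weight of one edge. The constants depend neither on the degrees nor on the community structure. The predicted upper edge is exceeded by at most $O(\log n)$, and for a fixed number of communities the outliers beyond that margin are given by Eq.~\eqref{eq:out} to within $O(1)$.

Some questions remain open. We have not excluded stray eigenvalues from interior gaps of the spectrum. References~\cite{BBH,BH} do so, and allow dependent elements, with errors that depend on the largest degree. For Bernoulli edges it may also be possible to replace $\log n$ in Theorem~\ref{thm:edge} by $\sqrt{\log n}$, as is known for graphs with equal expected degrees~\cite{BBK}.

\end{document}
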